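\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bfx}{\mathbf x}
\newcommand{\bfu}{\mathbf u}
\newcommand{\calO}{\mathcal O}
\newcommand{\calU}{\mathcal U}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbG}{\mathbb G}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbR}{\mathbb R}
\newcommand{\ii}{\mathrm i}

\title{Gaussian Process Approximation with Sparse Grids:\\
A Short Proof of the Wasserstein Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process (GP) with a product kernel can be approximated economically by
placing inducing points on a sparse grid. For $n$ points in dimension $d$ and a
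product Mat\'ern kernel of smoothness $\nu$, Chen and Tuo (2024) bounded the
$2$-Wasserstein error in $L_q$ by
$\calO(n^{-\nu}(\log n)^{(\nu+2)(d-1)+d+1})$, using a sampling inequality for
Sobolev spaces of mixed smoothness. We give a short, self-contained proof of this
theorem. We replace the GP by a single random plane wave, apply Lagrange
interpolation in one variable, and pass to $d$ variables by a union bound. The
argument covers all $\nu>0$, all finite $q$ and all finite Wasserstein orders, and
it lowers the exponent of the logarithm to $(\nu+1/2)(d-1)$.
\end{abstract}

\section{Introduction}
\textit{Gaussian processes} (GPs) are a standard model for unknown functions in
spatial statistics and machine learning \citep{stein1999,rasmussen2006}. Exact
simulation at many locations is expensive, and a common remedy is to simulate the
process at a smaller set of inducing points and interpolate
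\citep{quinonero2005}. When the kernel is a product over the coordinates, sparse
grids \citep{smolyak1963} are a natural choice for these points.

This article concerns the accuracy of that approximation.
\citet[Theorem~A.3]{chen2024} showed that for a product Mat\'ern GP $Z$ of
smoothness $\nu$ and its approximation $\hat Z$ on a sparse grid of $n$ points,
viewed in $L_q([0,1]^d)$ with $1\le q<\infty$ and $d>1$,
\begin{equation}\label{eq:old}
  W_2(Z,\hat Z)=\calO\big(n^{-\nu}(\log n)^{(\nu+2)(d-1)+d+1}\big).
\end{equation}
They identify the reproducing kernel Hilbert space with a Sobolev space of mixed
smoothness and then quote the main estimate from \citet{rieger2017}. Related bounds
for kernel interpolation in such spaces appear in \citet{nobile2018},
\citet{teckentrup2020}, \citet{addy2025} and \citet{addy2026}. The work closest to
ours exploits orthogonality. \citet{wasilkowski1995} analyzed Smolyak's algorithm
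by induction on the dimension, with improved bounds when the one-dimensional rules
are nested and optimal; see also \citet{ritter2000}. \citet{plumlee2014} found an
exact formula for the kriging variance on a sparse grid. More recently,
\citet{griebel2025} used orthogonal increments to reduce the logarithmic factor in
the worst-case $L_2$ error of kernel interpolation.

We prove \eqref{eq:old} directly from the Mat\'ern spectral density. The
contributions are the following.
\begin{itemize}
  \item A union bound shows that the kriging variance is at most a finite sum with
  one term for each full grid contained in the definition of the sparse grid
  (Lemma~\ref{lem:cover}). All terms obey the same estimate, so the multivariate
  analysis reduces to counting them.
  \item We obtain
  $W_p(Z,\hat Z)=\calO\big(n^{-\nu}(\log n)^{(\nu+1/2)(d-1)}\big)$ for all $\nu>0$
  and $p,q\in[1,\infty)$ (Theorem~\ref{thm:main}). This implies \eqref{eq:old} and
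  saves a factor $(\log n)^{(5d-1)/2}$.
\end{itemize}

Section~\ref{sec:back} fixes the setting, Section~\ref{sec:meth} reduces the
problem to predicting a plane wave, Section~\ref{sec:comp} compares the argument
with earlier ones, and Section~\ref{sec:conc} concludes. The formal statements and
their complete proofs are in Appendix~\ref{sec:theos}.

\section{Background}\label{sec:back}
We recall the kriging variance in Section~\ref{sub:gp}, the kernel in
Section~\ref{sub:assump}, the approximation in Section~\ref{sub:ind}, and the
designs in Section~\ref{sub:sg}.

\subsection{GP review}\label{sub:gp}
Let $Z$ be a real, centered, jointly measurable GP on $[0,1]^d$ with kernel $K$.
The \textit{kriging variance} at $\bfx$ given a finite set $S$ is the least mean
squared error of a linear predictor,
\begin{equation}\label{eq:var}
  v_S(\bfx)=\min_{c\in\bbC^S}\
  \bbE\Big|Z(\bfx)-\sum_{\bfu\in S}c_{\bfu}Z(\bfu)\Big|^2 .
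\end{equation}
Complex coefficients are allowed only for convenience. Since $Z$ is real, the
minimum is attained at real ones.

\subsection{Assumptions}\label{sub:assump}
We take $K(\bfx,\bfx')=\prod_{j=1}^dK_0(x_j,x_j')$, where $K_0$ is the Mat\'ern
kernel with unit variance, smoothness $\nu>0$ and lengthscale $\omega>0$. In
spectral form \citep[Section~4.2.1]{rasmussen2006},
\begin{equation}\label{eq:spec}
  K_0(x,x')=\int_{\bbR}e^{\ii\xi(x-x')}\rho(\xi)\,d\xi,
  \qquad
  \rho(\xi)=c_{\nu,\omega}\big(2\nu/\omega^2+\xi^2\big)^{-\nu-1/2},
\end{equation}
where $c_{\nu,\omega}$ makes $\rho$ a probability density. Our estimates use only
the bound $\rho(\xi)\le c_{\nu,\omega}|\xi|^{-2\nu-1}$. For $S\subset[0,1]$ and
scalar $x$, the symbol $v_S(x)$ refers to the kernel $K_0$. Note that
$v_S\le v_\varnothing=1$.

\subsection{Inducing points approximation}\label{sub:ind}
The approximation of $Z$ with inducing points $S$ is
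\[
  \hat Z(\bfx)=K(\bfx,S)K(S,S)^{-1}Z(S).
\]
Its coefficients solve the normal equations of \eqref{eq:var}, so
$Z(\bfx)-\hat Z(\bfx)$ is a centered normal variable with variance $v_S(\bfx)$. A
nonzero mean function would be added to both processes and would cancel in this
difference. The $p$-Wasserstein distance $W_p(Z,\hat Z)$ on $L_q([0,1]^d)$ is the
infimum of $(\bbE\|X-X'\|_{L_q}^p)^{1/p}$ over all pairs $(X,X')$ such that $X$ has
the law of $Z$ and $X'$ has the law of $\hat Z$.

\subsection{Sparse grids}\label{sub:sg}
For $j=1,\dots,d$, let
$\varnothing=\calU_{j,0}\subseteq\calU_{j,1}\subseteq\cdots$ be finite subsets of
$[0,1]$. Write $\bbN=\{1,2,\dots\}$ and $|\vec t\,|=t_1+\dots+t_d$. The sparse grid
of level $\eta\ge d$ is the union of full grids
\begin{equation}\label{eq:sg}
  \calU(\eta,d)=\bigcup_{\vec t\in\bbG(\eta)}
  \calU_{1,t_1}\times\dots\times\calU_{d,t_d},
  \qquad
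  \bbG(\eta)=\{\vec t\in\bbN^d:|\vec t\,|=\eta\}.
\end{equation}
\citet{chen2024} work with the hyperbolic cross points
$\calU_{j,t}=\{i2^{-t}:1\le i<2^t\}$. We allow any nested sets for which there is a
constant $A\ge1$ such that, for all $j$ and all $t\ge1$,
\begin{equation}\label{eq:design}
  |\calU_{j,t}|\le A2^t
  \quad\text{and}\quad
  \text{every point of $[0,1]$ is within $A2^{-t}$ of $\calU_{j,t}$.}
\end{equation}
The hyperbolic cross points satisfy \eqref{eq:design} with $A=1$, and the
Clenshaw--Curtis points satisfy it with $A=2$.

Nesting alone would not suffice for \eqref{eq:old}. If $\nu=1/2$ and all nodes lie
in $[0,1/2]$, then at every level $e^{x_1/\omega}\hat Z(\bfx)$ is constant in
$x_1\in[1/2,1]$. This is a closed linear constraint in $L_q$ that $Z$ does not
satisfy, so the error does not tend to zero.

\section{Error analysis with sparse grids}\label{sec:meth}
Two reductions remove first the Wasserstein distance and then the GP itself.

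\paragraph{From the distance to the variance}
Let $r=\max\{p,q\}$, and let $\gamma_r=(\bbE|g|^r)^{1/r}$ for a standard normal
$g$. The pair $(Z,\hat Z)$ is itself a coupling. Jensen's inequality, on the cube
and on the probability space, and Fubini's theorem give
\begin{equation}\label{eq:moment}
  W_p(Z,\hat Z)
  \le\Big(\int_{[0,1]^d}\bbE|Z(\bfx)-\hat Z(\bfx)|^r\,d\bfx\Big)^{1/r}
  \le\gamma_r\sup_{\bfx\in[0,1]^d}v_S(\bfx)^{1/2}.
\end{equation}

\paragraph{From the GP to a plane wave}
Let $\xi_1,\dots,\xi_d$ be independent with density $\rho$, and set
$Y(\bfx)=\prod_{j=1}^d e^{\ii\xi_jx_j}$. This is one random Fourier feature in the
sense of \citet{rahimi2007}. By \eqref{eq:spec},
$\bbE\,Y(\bfx)\overline{Y(\bfx')}=K(\bfx,\bfx')$. Since \eqref{eq:var} depends only
on second moments,
\begin{equation}\label{eq:wave}
  v_S(\bfx)=\min_{c\in\bbC^S}\
  \bbE\Big|Y(\bfx)-\sum_{\bfu\in S}c_{\bfu}Y(\bfu)\Big|^2 .
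\end{equation}

The wave $Y$ has two advantages over $Z$. Its paths are smooth whatever the value
of $\nu$, so the classical interpolation remainder applies to them. This gives the
one-dimensional bound of Theorem~\ref{thm:1d}. It is also a product of independent
factors, so expansions of the factors can simply be multiplied. This gives the
union bound of Lemma~\ref{lem:cover}. If $N=|\bbG(\eta)|$ is the number of full
grids in \eqref{eq:sg}, the two results bound the variance by a constant times
$N2^{-2\nu\eta}$, while $n$ is at most a constant times $N2^\eta$.
Theorem~\ref{thm:main} follows by eliminating $2^\eta$.

\section{Comparison with earlier proofs}\label{sec:comp}
\paragraph{Through Sobolev spaces}
The proof of \citet{chen2024} is brief because its main estimate is imported. A
complete version includes the Sobolev characterization of the Mat\'ern space
\citep{tuo2020}, the multivariate sampling inequality of \citet{rieger2017}, and
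the duality between worst-case and mean squared errors. None of these is used here.

\paragraph{Through Smolyak's algorithm}
The shortest route that we can assemble from the literature has four steps before
the points are counted:
\begin{enumerate}
  \item identify Smolyak's operator with the kriging predictor
  \citep[Appendix~B]{plumlee2014};
  \item derive the exact variance formula \citep[Appendix~C]{plumlee2014};
  \item bound the one-dimensional variances \citep{wu1993};
  \item estimate the resulting series
  $\sum_{\ell>\eta}\binom{\ell-1}{d-1}2^{-2\nu\ell}$, or run the induction on $d$
  of \citet{wasilkowski1995}.
\end{enumerate}
We keep step 3: Theorem~\ref{thm:1d} is the Fourier argument of \citet{wu1993},
written out in one variable, where the weights are explicit. Steps 1, 2 and 4 are
replaced by Lemma~\ref{lem:cover}.

That lemma borrows the product of telescoping sums from \citet{smolyak1963} and
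the orthogonality of increments from the works above, and it could also be deduced
from Plumlee's formula. Two things make the direct proof shorter. First, an upper
bound in \eqref{eq:wave} needs only some predictor, so the optimal one is never
identified. Second, the omitted terms are covered by orthants whose corners are the
same indices $\bbG(\eta)$ that define the grid, and the sum over each orthant
factorizes exactly. There is then no limit, infinite series, binomial identity or
induction. This covering step is the part we have not seen elsewhere. The smaller
logarithmic exponent is the familiar gain from orthogonality
\citep{wasilkowski1995,ritter2000,griebel2025}, and we do not claim that gain as a
new phenomenon.

\section{Conclusion}\label{sec:conc}
The Wasserstein rate of \citet{chen2024} follows from Lagrange interpolation of a
plane wave, Pythagoras' theorem and a union bound. The proof also explains the
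logarithm: the error is $\calO(n^{-\nu}N^{\nu+1/2})$, where
$N=\calO((\log n)^{d-1})$ is the number of full grids in the design.

\appendix
\section{Theorems}\label{sec:theos}
\subsection{Rate of convergence}
Below, $C$ denotes a constant that depends at most on $\nu,\omega,d,A$ and may
change between occurrences.

\begin{theorem}\label{thm:1d}
Let $S\subset[0,1]$ be finite, and suppose that every point of $[0,1]$ is within
$h$ of $S$. Then $v_S(x)\le Ch^{2\nu}$ for all $x\in[0,1]$.
\end{theorem}

\begin{proof}
Let $m=\lfloor\nu\rfloor+1$. Since $v_S\le1$, we may assume $h\le1/(6m)$. For
$k=1,\dots,m$, choose $u_k\in S$ within $h$ of $x+3kh$ if $x\le1/2$, and within $h$
of $x-3kh$ otherwise. These nodes are at least $h$ apart and lie within $4mh$ of
$x$. Hence the Lagrange weights $c_k=\prod_{l\ne k}(x-u_l)/(u_k-u_l)$ satisfy
$|c_k|\le(4m)^{m-1}$, and
\[
  R(\xi)=e^{\ii\xi x}-\sum_{k=1}^mc_ke^{\ii\xi u_k}
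\]
satisfies $|R(\xi)|\le C$. For a smooth real function $f$, the Lagrange remainder
at $x$ is at most $\sup|f^{(m)}|\prod_k|x-u_k|/m!$ in absolute value. Applying this
to $\cos(\xi\,\cdot)$ and $\sin(\xi\,\cdot)$ gives $|R(\xi)|\le C|h\xi|^m$ as well.
By \eqref{eq:wave}, \eqref{eq:spec} and the substitution $\theta=h\xi$,
\[
  v_S(x)\le\int_{\bbR}|R(\xi)|^2\rho(\xi)\,d\xi
  \le Ch^{2\nu}\int_{\bbR}\frac{\min\{1,|\theta|^{2m}\}}{|\theta|^{2\nu+1}}\,d\theta .
\]
The last integral is finite because $0<\nu<m$.
\end{proof}

\begin{lemma}\label{lem:cover}
For the sparse grid $\calU=\calU(\eta,d)$ in \eqref{eq:sg} and every
$\bfx\in[0,1]^d$,
\[
  v_{\calU}(\bfx)\le\sum_{\vec t\in\bbG(\eta)}\ \prod_{j=1}^d
  v_{\calU_{j,t_j-1}}(x_j).
\]
\end{lemma}

\begin{proof}
We use the inner product $\bbE\,X\overline{X'}$ and its norm $\|\cdot\|$. For
$0\le k\le\eta$, let $Y_{j,k}$ be the orthogonal projection of $e^{\ii\xi_jx_j}$
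onto the span of $\{e^{\ii\xi_ju}:u\in\calU_{j,k}\}$, so that $Y_{j,0}=0$. Put
$Y_{j,\eta+1}=e^{\ii\xi_jx_j}$. The spans are nested, so the increments
$D_{j,k}=Y_{j,k}-Y_{j,k-1}$, $1\le k\le\eta+1$, are orthogonal. By Pythagoras'
theorem and \eqref{eq:wave},
\begin{equation}\label{eq:tail}
  \sum_{k=t}^{\eta+1}\|D_{j,k}\|^2
  =\|e^{\ii\xi_jx_j}-Y_{j,t-1}\|^2=v_{\calU_{j,t-1}}(x_j),
  \qquad 1\le t\le\eta .
\end{equation}
Multiplying the $d$ telescoping sums gives
\[
  Y(\bfx)=\sum_{\vec k\in\{1,\dots,\eta+1\}^d}D_{\vec k},
  \qquad D_{\vec k}=\prod_{j=1}^dD_{j,k_j}.
\]
Since $D_{j,k}$ is a function of $\xi_j$ alone, inner products factor over $j$.
Thus the $D_{\vec k}$ are orthogonal and
$\|D_{\vec k}\|^2=\prod_j\|D_{j,k_j}\|^2$.

If $|\vec k|\le\eta$, then
$\calU_{1,k_1}\times\dots\times\calU_{d,k_d}\subseteq\calU$ by nesting, so
$D_{\vec k}$ is a linear combination of the $Y(\bfu)$ with $\bfu\in\calU$. We use
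the sum of these terms as the predictor in \eqref{eq:wave}. If $|\vec k|>\eta$,
then, because $\eta\ge d$, we can lower entries of $\vec k$ to reach some
$\vec t\in\bbG(\eta)$, so that $\vec k\ge\vec t$ in every coordinate. Therefore
\[
  v_{\calU}(\bfx)\le\sum_{|\vec k|>\eta}\|D_{\vec k}\|^2
  \le\sum_{\vec t\in\bbG(\eta)}\ \sum_{\vec k\ge\vec t}\|D_{\vec k}\|^2
  =\sum_{\vec t\in\bbG(\eta)}\ \prod_{j=1}^d\ \sum_{k=t_j}^{\eta+1}\|D_{j,k}\|^2,
\]
and \eqref{eq:tail} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $\nu>0$ and $p,q\in[1,\infty)$. Let $Z$ be the product Mat\'ern GP of
Section~\ref{sub:assump}, and let $\hat Z$ be its inducing points approximation on
a sparse grid $\calU=\calU(\eta,d)$ that satisfies \eqref{eq:design} and has
$n\ge2$ points. Then, on $L_q([0,1]^d)$,
\[
  W_p(Z,\hat Z)\le C\,\gamma_{\max\{p,q\}}\;n^{-\nu}(\log n)^{(\nu+1/2)(d-1)} .
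\]
In particular, \eqref{eq:old} holds.
\end{theorem}

\begin{proof}
Let $N=|\bbG(\eta)|\le\eta^{d-1}$. By Theorem~\ref{thm:1d}, \eqref{eq:design} and
$v_\varnothing=1$, we have $v_{\calU_{j,t-1}}\le C2^{-2\nu t}$ for all $t\ge1$. So
each of the $N$ terms in Lemma~\ref{lem:cover} is at most $C2^{-2\nu\eta}$. Each of
the $N$ full grids in \eqref{eq:sg} has at most $A^d2^\eta$ points, so
$2^{-\eta}\le A^dN/n$. Hence
\[
  \sup_{\bfx}v_{\calU}(\bfx)^{1/2}\le CN^{1/2}2^{-\nu\eta}
  \le Cn^{-\nu}N^{\nu+1/2}\le Cn^{-\nu}\eta^{(\nu+1/2)(d-1)} .
\]
The covering condition in \eqref{eq:design} forces $|\calU_{j,t}|\ge2^{t-1}/A$. The
full grid with index $(\eta-d+1,1,\dots,1)$ therefore shows that
$n\ge2^{\eta-d}/A$, and so $\eta\le C\log n$. Now apply \eqref{eq:moment}.
\end{proof}

\end{document}
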